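\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[most]{tcolorbox}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ord}{ord}

\begin{document}

\title{Asymptotically Optimal Synchronization Rate of Scale-free
Non-collaborative Linear Time-invariant Protocols for Discrete-time
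Neutrally Stable Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how fast a scale-free non-collaborative linear time-invariant protocol
can synchronize a network. The agents are identical, discrete-time,
stabilizable, detectable and neutrally stable, with a pole on the unit circle.
They may be multivariable, non-invertible and non-minimum phase. Let $\gamma<1$
bound the moduli of the nontrivial eigenvalues of the row stochastic matrix of
the network. From the poles and zeros of the agent we define a constant
$\kappa^*\geq1$. No scale-free non-collaborative protocol has a worst-case
convergence factor below $\gamma^{1/\kappa^*}$. For each $\kappa>\kappa^*$ we
design one whose factor is at most $\gamma^{1/\kappa}$ for all $\gamma$ close to
$1$. Knowledge of $\gamma$ does not improve the constant as $\gamma\to1$. We
evaluate $\kappa^*$ for three classes of agents, and find the least number of
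additional signals whose exchange reduces it to $1$.
\end{abstract}

\section{Introduction}

In a discrete-time multi-agent system (MAS), agent $i$ typically receives the
relative measurement
\[
  \zeta_i=\sum_{j=1}^N d_{ij}(y_i-y_j),
\]
where $y_i$ is its output and $D=[d_{ij}]$ is row stochastic. A protocol is
\emph{non-collaborative} if $\zeta_i$ is its only input, and
\emph{collaborative} if neighbors also exchange protocol variables. It is
\emph{scale-free} if it is designed from the agent model alone and synchronizes
any number of agents on any fixed graph with a directed spanning tree.

Scale-free protocols of both kinds are known. In the collaborative designs of
\cite{collab}, the closed-loop modes that depend on the graph are products of an
agent pole and a nontrivial eigenvalue of $D$. If the agent has no poles outside
the unit circle and these eigenvalues have modulus at most $\gamma$, the
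convergence factor is therefore at most $\gamma$ once $\gamma$ is close to $1$.
On the non-collaborative side, Tuna \cite{tuna} found graph-independent gains
for a class of neutrally stable agents. Liu, Saberi and Stoorvogel \cite{lss}
covered all stabilizable, detectable, neutrally stable discrete-time agents with
a low-gain design. They also reported, for a continuous-time simulation, that
their protocol took longer than a collaborative one. This raises the question
of how much speed \emph{must} be lost when the agents do not collaborate.

The closest earlier limits concern designs that use spectral information about
the graph. You and Xie \cite{youxie} obtained a consensusability condition and a
bound on the convergence rate for single-input agents on undirected graphs.
Riccati designs for directed graphs are given in \cite{hengster}. Dynamic
protocols are related to gain margins and analytic interpolation in
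\cite{gu,qi}, following \cite{kt}. For single-input, single-output agents and
known $\gamma$, this approach gives a scalar Nevanlinna--Pick problem, and our
formula for that case corresponds to its boundary version \cite{sarason}. For
multivariable agents the constraint falls on a spectral radius instead of a
norm, so Pick's criterion does not apply directly. To our knowledge, the
optimal rate of scale-free non-collaborative protocols has not been determined.

In this paper we determine it in the limit $\gamma\to1$, for linear
time-invariant protocols of arbitrary order. We treat every agent in the
discrete-time class of \cite{lss} that is not already asymptotically stable.
The answer is a constant $\kappa^*$ that depends only on the Smith--McMillan
form of the agent.
\begin{enumerate}
\item Every scale-free non-collaborative protocol has worst-case convergence
  factor at least $\gamma^{1/\kappa^*}$, for every $\gamma\in(0,1)$
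  (Theorem~\ref{th-nec}).
\item For each $\kappa>\kappa^*$, one such protocol achieves $\gamma^{1/\kappa}$
  for all $\gamma$ close to $1$. Protocols tuned to $\gamma$ do no better to
  first order in $1-\gamma$ (Theorem~\ref{th-suf}).
\item For agents with one input or one output, $\kappa^*$ is the norm of an
  explicit matrix. For full-state coupling, and for agents whose only pole on
  the unit circle is $1$, it is the value of a linear program given by Horn's
  inequalities (Theorems~\ref{th-single}--\ref{th-int}).
\item The least number of exchanged scalars that brings the constant down to $1$
  is an explicit rank deficiency (Theorem~\ref{th-collab}).
\end{enumerate}
The proofs adapt several known ideas, which are credited where they are used.

\subsection*{Notations and Background}

We write $M\T$, $M^*$, $\|M\|$ and $\spr M$ for the transpose, adjoint, spectral
norm and spectral radius of a matrix. Projections are orthogonal. The open unit
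disc is $\D$, the unit circle is $\TT$, and $dm$ is normalized arc length. The
ring of real rational functions without poles in $\overline\D$ is $\cR$, and
$\ord_a f$ is the order of vanishing of $f$ at $a$. For $a\in\D$ let
\[
  \beta_a(w)=\frac{1-\bar a}{1-a}\,\frac{w-a}{1-\bar aw},\qquad
  \tau_a=\beta_a'(1)=\frac{1-|a|^2}{|1-a|^2}.
\]
A Blaschke product is a finite product of such factors. A square rational matrix
is \emph{inner} if it is analytic on $\overline\D$ and unitary on $\TT$. An
inner matrix with constant determinant is constant. We use three standard facts.
\begin{itemize}
\item[(F1)] A real rational matrix that is finite and positive definite on $\TT$
  equals $Z^*Z$ there, where $Z$ and $Z^{-1}$ have entries in $\cR$.
\item[(F2)] If $h$ is analytic and contractive on $\D$, then the kernel
  \[
    \cK_h(w,v)=\frac{I-h(w)h(v)^*}{1-w\bar v}
  \]
  is positive, i.e., all block matrices $[\cK_h(v_j,v_k)]$ are positive
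  semidefinite. For inner $h$ it extends continuously to
  $\overline\D\times\overline\D$.
\item[(F3)] A real inner $\Theta$ has a minimal realization
  $\Theta(w)=\hat D+w\hat C(I-w\hat A)^{-1}\hat B$ with $\hat A$ Schur stable
  and $\left(\begin{smallmatrix}\hat A&\hat B\\ \hat C&\hat D
  \end{smallmatrix}\right)$ orthogonal. With $E(w)=\hat C(I-w\hat A)^{-1}$ we
  then have $\cK_\Theta(w,v)=E(w)E(v)^*$.
\end{itemize}

\section{Problem formulation}

Consider $N$ identical agents
\begin{equation}\label{agent}
  x_i(t+1)=Ax_i(t)+Bu_i(t),\qquad y_i(t)=Cx_i(t),
\end{equation}
with $x_i\in\R^n$, $u_i\in\R^m$ and $y_i\in\R^p$. As in \cite{lss}, the row
stochastic matrix $D$ has a positive diagonal and its graph contains a directed
spanning tree. Its eigenvalues are $\lambda_1=1$ and
$\lambda_2,\ldots,\lambda_N\in\D$. All agents use the same real protocol
\begin{equation}\label{protocol}
  x_{i,c}(t+1)=A_cx_{i,c}(t)+B_c\zeta_i(t),\qquad
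  u_i(t)=F_cx_{i,c}(t)+G_c\zeta_i(t),
\end{equation}
whose order is not restricted. The following assumption holds throughout.

\begin{assumption}\label{ass}
The agent \eqref{agent} is stabilizable and detectable. The eigenvalues of $A$
lie in $\overline\D$, those on $\TT$ are semisimple, and at least one lies on
$\TT$.
\end{assumption}

We write transfer matrices in the delay variable $w=1/z$:
\[
  G(w)=wC(I-wA)^{-1}B,\qquad K(w)=-G_c-wF_c(I-wA_c)^{-1}B_c .
\]
We also call the protocol itself $K$. The modes of the disagreement dynamics are
the eigenvalues of $\cA(\lambda_2),\ldots,\cA(\lambda_N)$, where
\[
  \cA(\lambda)=\begin{pmatrix}A+(1-\lambda)BG_cC&BF_c\\
  (1-\lambda)B_cC&A_c\end{pmatrix}.
\]
They are determined by
\begin{equation}\label{charpoly}
  \det(I-w\cA(\lambda))=\det(I-wA)\det(I-wA_c)\det\bigl(I+(1-\lambda)G(w)K(w)\bigr).
\end{equation}

\begin{definition}\label{def-sf}
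A protocol $K$ is scale-free if $\cA(\lambda)$ is Schur stable for all
$\lambda\in\D$. The worst-case convergence factor of a protocol is
\[
  \varrho_K(\gamma)=\max_{|\lambda|\leq\gamma}\spr\cA(\lambda).
\]
\end{definition}

\begin{remark}
This agrees with the formulation by graphs in \cite{lss}. Protocol states that
are unobservable from $Bu_i$ can be deleted. Every eigenvector of $\cA(\lambda)$
then has a nonzero agent component, so every mode is visible in the agent
states. Each $\lambda\in\D$ is a strictly positive convex combination of the
$N$-th roots of unity for large $N$, and hence an eigenvalue of a positive
circulant stochastic matrix.

Moreover, let $S_N$ be the cyclic shift and $0\leq\gamma'\leq\gamma$. The
nontrivial eigenvalues of $\gamma'S_N+(1-\gamma')\mathbf{1}\mathbf{1}\T/N$ are
$\gamma'e^{2\pi\ii k/N}$, $0<k<N$. Thus $\varrho_K(\gamma)$ is the supremum of
the asymptotic convergence factor over all graphs with
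$\max_{i\geq2}|\lambda_i|\leq\gamma$.
\end{remark}

\begin{problem}\label{prob}
Let $\kappa>0$. The \textbf{scale-free synchronization problem with slowdown
$\kappa$} is to find a scale-free protocol \eqref{protocol} such that
$\varrho_K(\gamma)\leq\gamma^{1/\kappa}$ for all $\gamma<1$ sufficiently close
to $1$.
\end{problem}

In other words, the time constant of the MAS may be at most $\kappa$ times the
time constant $1/\ln(1/\gamma)$ of plain averaging.

\section{Necessary conditions for solvability}

\subsection{The constant $\kappa^*$}

Let $1/w_1,\ldots,1/w_q$ be the distinct eigenvalues of $A$ on $\TT$. Let
$\nu_1,\ldots,\nu_q$ be their multiplicities, and put $n_0=\sum_k\nu_k$. Let $r$
be the normal rank of $G$. The Smith--McMillan form gives
\begin{equation}\label{smith}
  G=UG_0V,\qquad G_0=\diag(g_1,\ldots,g_r),
\end{equation}
with real polynomial matrices $U,V,U^\dagger,V^\dagger$ such that
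$U^\dagger U=VV^\dagger=I_r$. The numerator of $g_i$ divides that of $g_{i+1}$,
and the denominator of $g_{i+1}$ divides that of $g_i$.

By Assumption~\ref{ass}, the poles of $G$ in $\overline\D$ are the points $w_k$.
They are simple, and the residue at $w_k$ has rank $\nu_k$. Hence $\nu_k\leq r$,
and $g_i$ has a pole at $w_k$, necessarily simple, exactly when $i\leq\nu_k$.

Let $b_i$ be the Blaschke product of the zeros of $g_i$ in $\D$, counted with
multiplicity. A zero at $w=0$ is a delay, and the other zeros are non-minimum
phase zeros. Each $b_i$ is real and divides $b_{i+1}$, and $b_1(0)=0$. Here and
below, divisibility by a Blaschke product refers to analytic functions on $\D$.

\begin{definition}\label{def-kappa}
A pair $(\Theta,X)$ with $X=(X_1\ \cdots\ X_q)$ is admissible if:
\begin{enumerate}
\item $\Theta$ is a real $r\times r$ inner matrix,
  $\det\Theta=\pm b_1\cdots b_r$, and for each $j$ all $j\times j$ minors of
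  $\Theta$ are divisible by $b_1\cdots b_j$.
\item $X_k\in\C^{r\times\nu_k}$ satisfies $X_k^*X_k=I$, and $X_j=\overline{X_k}$
  whenever $w_j=\bar w_k$.
\end{enumerate}
We define
\begin{equation}\label{kappa}
  \Gamma(\Theta,X)=\bigl[X_j^*\cK_\Theta(w_j,w_k)X_k\bigr]_{j,k=1}^q,\qquad
  \kappa^*=\min_{(\Theta,X)\text{ admissible}}\|\Gamma(\Theta,X)\|.
\end{equation}
\end{definition}

The matrix $\diag(b_1,\ldots,b_r)$ satisfies condition 1. Every $\Theta$
satisfying it has the form $w\Theta_1$ with $\Theta_1$ inner, and
\begin{equation}\label{split}
  \cK_\Theta(w,v)=I+w\bar v\,\cK_{\Theta_1}(w,v).
\end{equation}
Therefore $\Gamma\geq X^*X$. This matrix has identity diagonal blocks, trace
$n_0$ and rank at most $r$, so
\[
  \kappa^*\geq\max\{1,\,n_0/r\}.
\]

For $R\geq1$, let $b_i^R$ be obtained from $b_i$ by moving each zero $a$ to
$a/R$. The next lemma, with $R_t=1$, shows that the minimum in \eqref{kappa} is
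attained.

\begin{lemma}\label{lem-compact}
Let $R_t\geq1$ and $R_t\to1$. Let $\Theta_t$ satisfy condition 1 of
Definition~\ref{def-kappa} with $b_i^{R_t}$ in place of $b_i$. Then a
subsequence converges to some $\Theta$ that satisfies condition 1, and its
kernels converge uniformly on $\overline\D\times\overline\D$.
\end{lemma}

\begin{proof}
For $|w|\geq1$ we have $\Theta_t(w)=(\Theta_t(1/\bar w)^*)^{-1}$. Since
$\Theta_t(1/\bar w)$ is a contraction,
$\|\Theta_t(w)\|\leq1/|\det\Theta_t(1/\bar w)|$. The zeros of $\det\Theta_t$
are fixed in number and stay in a compact subset of $\D$. Hence the $\Theta_t$
are analytic and uniformly bounded on a disc of radius larger than $1$.

By Montel's theorem a subsequence converges uniformly near $\overline\D$. The
limit is real and unitary on $\TT$, hence rational by reflection. The conditions
on the determinant and the minors pass to the limit. Near $w=v\in\TT$ the
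numerator of the kernel is $(\Theta_t(1/\bar v)-\Theta_t(w))\Theta_t(v)^*$, and
difference quotients converge uniformly. Thus the kernels converge.
\end{proof}

\subsection{The speed limit}

\begin{theorem}\label{th-nec}
Consider a MAS \eqref{agent} satisfying Assumption~\ref{ass}. Every scale-free
protocol \eqref{protocol} satisfies
\begin{equation}\label{limit1}
  \varrho_K(\gamma)\geq\gamma^{1/\kappa^*}\qquad\text{for all }\gamma\in(0,1).
\end{equation}
In particular, Problem~\ref{prob} is solvable only if $\kappa\geq\kappa^*$.
Moreover, along real $\lambda$,
\begin{equation}\label{limit2}
  \alpha(K):=\lim_{\lambda\uparrow1}\frac{1-\spr\cA(\lambda)}{1-\lambda}
  \leq\frac1{\kappa^*}.
\end{equation}
\end{theorem}

By \eqref{limit2}, the slowdown occurs on every sequence of graphs whose
dominant nontrivial eigenvalue is real and tends to $1$, such as long undirected
paths. The proof needs two lemmas. The first applies to all protocols,
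scale-free or not. It replaces a spectral radius by a scaled norm, an idea from
spectral interpolation theory \cite{bft}.

\begin{lemma}\label{lem-lower}
Let $\kappa>0$ and $\gamma_t\uparrow1$. If there are protocols $K_t$ with
$\varrho_{K_t}(\gamma_t)<\gamma_t^{1/\kappa}$, then $\kappa\geq\kappa^*$.
\end{lemma}

\begin{proof}
Fix $t$, drop it from the notation, and put $R=\gamma^{-1/\kappa}$. Define
\[
  K_0=VKU,\qquad S_0=(I+G_0K_0)^{-1},\qquad T=I-S_0=G_0K_0S_0 .
\]
Let $S=(I+GK)^{-1}$. The matrices $S$, $SG$ and $KS$ have realizations with
state matrix $\cA(0)$, so they are analytic for $|w|\leq R$. From $SU=US_0$ we
get
\[
  S_0=U^\dagger SU,\qquad S_0G_0=U^\dagger SGV^\dagger,\qquad K_0S_0=VKSU .
\]
These three matrices are therefore analytic for $|w|\leq R$ as well. We draw
three conclusions.
\begin{itemize}
\item Row $i$ of $T=G_0(K_0S_0)$ is divisible by $b_i$.
\item Since $(I-T)G_0$ is analytic at $w_k$, the first $\nu_k$ columns of
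  $I-T(w_k)$ vanish.
\item By \eqref{charpoly},
  $\det(I-w\cA(\lambda))=\det(I-w\cA(0))\det(I-\lambda T(w))$. The left side is
  nonzero for $|w|\leq R$ and $|\lambda|\leq\gamma$, so $\spr T(w)<1/\gamma$ for
  $|w|\leq R$.
\end{itemize}

Put $T_1(w)=\gamma T(Rw)$. Its powers tend to zero uniformly on $\TT$, so
$\|T_1^J\|<1$ on $\TT$ for some $J$. The matrix
$P=\sum_{j=0}^{J-1}(T_1^j)^*T_1^j$ satisfies $T_1^*PT_1\leq P$ on $\TT$. Write
$P=Z^*Z$ by (F1). Then $T_2=ZT_1Z^{-1}$ has entries in $\cR$ and is contractive
on $\TT$.

Let $F=Z\diag(b_1^R,\ldots,b_r^R)$, write $F^*F=O^*O$ by (F1), and put
$\Theta=FO^{-1}$. This matrix is real and inner. By the Cauchy--Binet formula it
satisfies condition 1 of Definition~\ref{def-kappa} with $b_i^R$ in place of
$b_i$. The first conclusion gives $T_2=\Theta h$ with $h$ over $\cR$. The matrix
$h$ is contractive on $\TT$, and hence on $\D$.

Put $v_k=w_k/R$. By the second conclusion, $\gamma$ is an eigenvalue of
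$T_2(v_k)$ of geometric multiplicity at least $\nu_k$. The same holds for the
adjoint. Since $T_2$ is real, we can choose $X$ as in condition 2 with
$T_2(v_k)^*X_k=\gamma X_k$. By (F2), the kernel
$\cK_{T_2}(w,v)-\cK_\Theta(w,v)=\Theta(w)\cK_h(w,v)\Theta(v)^*$ is positive.
Therefore
\[
  \bigl[X_j^*\cK_\Theta(v_j,v_k)X_k\bigr]_{j,k}\leq
  \left[\frac{1-\gamma^2}{1-v_j\bar v_k}\,X_j^*X_k\right]_{j,k}.
\]

Now let $t\to\infty$. On the right, the off-diagonal blocks tend to zero. The
diagonal blocks equal $\frac{1-\gamma^2}{1-\gamma^{2/\kappa}}I$ and tend to
$\kappa I$. By Lemma~\ref{lem-compact}, a subsequence of the pairs $(\Theta,X)$
converges to an admissible pair with $0\leq\Gamma\leq\kappa I$.
\end{proof}

The second lemma passes from real to complex eigenvalues. Its Puiseux argument
is familiar from the local theory of stable polynomials in two variables; see
\cite{knese}. We write $\theta K$ for the protocol with $B_c$ and $G_c$
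multiplied by $\theta$.

\begin{lemma}\label{lem-local}
Let $K$ be scale-free. Then the limit $\alpha(K)$ exists and is finite. If
$0<c<\alpha(K)$, there is $\theta\in(0,1)$ such that $\theta K$ is scale-free
and $\varrho_{\theta K}(\gamma)<\gamma^c$ for all $\gamma<1$ close to $1$.
\end{lemma}

\begin{proof}
Let $\Delta=\{s:|1-s|<1\}$. By continuity and Assumption~\ref{ass},
$\spr\cA(1)=1$. Consider an eigenvalue of $\cA(1-s)$ that tends to $z_0\in\TT$
as $s\to0$. It has the form $z_0e^{-f(s)}$, where $f$ is a convergent Puiseux
series without constant term. The conjugates of this series also give
eigenvalues. Hence $f$ and all its conjugates have positive real part on
$\Delta$ near $0$.

We claim that $f$ has no non-integer exponent below $2$. Otherwise let
$\eta s^\sigma$, with $\eta\ne0$, be the first such term. In the conjugates of
$f$ the terms with integer exponent are unchanged, while the coefficients of
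$s^\sigma$ sum to zero.

Suppose $\sigma<1$. Along each ray $s=te^{\ii\omega}$ with $|\omega|<\pi/2$, the
leading terms of the conjugates have nonnegative real parts that sum to zero.
Thus $\re(\eta e^{\ii\sigma\omega})=0$ for all such $\omega$, which is
impossible. It follows that $f(s)=as+o(|s|)$, and the same rays show that $a$ is
real and nonnegative. If $1<\sigma<2$, use the curves $s=t^2\pm\ii t$ in
$\Delta$, on which $\re(as)=o(t^\sigma)$. The same argument gives
$\re(\eta e^{\pm\ii\pi\sigma/2})=0$ for both signs, which is again impossible.

We have shown that $f(s)=as+a's^2+o(|s|^2)$ with $a\geq0$. Hence $\alpha(K)$
exists and is the least of the coefficients $a$. On $\overline\Delta$ we have
$|s|^2\leq2\re s$, with equality on the boundary. Using $s^2=2s\re s-|s|^2$ we
obtain
\[
  \re f(s)=a\re s-|s|^2\re a'+o(\re s).
\]
Nonnegativity on the boundary gives $\re a'\leq a/2$. For $s=\theta(1-\lambda)$
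with $|\lambda|\leq1$, it follows that
\begin{align*}
  \re f(s)&\geq a\bigl(\re s-\tfrac12|s|^2\bigr)-o(\re s)\\
  &=\tfrac12a\theta^2(1-|\lambda|^2)+a(1-\theta)\re s-o(\re s).
\end{align*}

Choose $\theta<1$ with $\theta^2\alpha(K)>c$. The closed-loop matrix of
$\theta K$ is $\cA(1-s)$. For $\lambda\in\overline\D$ near $1$, the last two
terms above have a nonnegative sum. For $\lambda\in\overline\D$ away from $1$,
the point $s$ stays in a compact subset of $\Delta$, where the spectral radius
is bounded away from $1$. So $\theta K$ is scale-free, and for $\gamma$ close to
$1$,
\[
  \varrho_{\theta K}(\gamma)\leq
  \exp\bigl(-\tfrac12\theta^2\alpha(K)(1-\gamma^2)\bigr)<\gamma^c.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-nec}]
The function $\ln\spr\cA(\lambda)$ is subharmonic \cite{vesentini}. By the three
circles theorem, $\ln\varrho_K(\gamma)$ is convex in $\ln\gamma$. It vanishes at
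$\gamma=1$. If \eqref{limit1} fails at $\gamma_0$, then
$\varrho_K(\gamma_0)<\gamma_0^{1/\kappa}$ for some $\kappa<\kappa^*$. By
convexity the same inequality holds on $[\gamma_0,1)$, which contradicts
Lemma~\ref{lem-lower}.

If \eqref{limit2} fails, choose $c$ with $1/\kappa^*<c<\alpha(K)$. The protocol
given by Lemma~\ref{lem-local} then contradicts Lemma~\ref{lem-lower} with
$\kappa=1/c$.
\end{proof}

\section{Scale-free non-collaborative protocol design}

Fix a minimizing pair $(\Theta,X)$ in \eqref{kappa} and a number $c$ with
$0<c<1/\kappa^*$. Note that $c<1$. Put $\Pi_k=X_kX_k^*$. We work with target
loops of the form
\begin{equation}\label{loop}
  L(w)=c\sum_{k=1}^q\frac{w}{w_k-w}\,\Pi_k+L_0(w),\qquad L_0\in\cR^{r\times r}.
\end{equation}
For such a loop define $W_L=I-c\sum_k\Pi_k+L_0+L_0^*$. Then
\begin{equation}\label{herglotz}
  I+L(w)+L(w)^*=W_L(w)+c\sum_k\frac{1-|w|^2}{|w_k-w|^2}\,\Pi_k .
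\end{equation}
The design has three steps:
\begin{enumerate}
\item Construct a loop with $W_L>0$ on $\TT$ that accounts for the zeros of the
  agent in $\D$.
\item Correct this loop at the poles and zeros of the agent on $\TT$.
\item Find a stable protocol for which $GK$ has the same nonzero eigenvalues as
  the loop.
\end{enumerate}

\noindent\textbf{Step I: Design of the target loop}\medskip

Take the realization (F3) of $\Theta$. Since $\Theta(0)=0$, orthogonality gives
$\hat C\hat C\T=I$, $\hat A\hat C\T=0$ and $\hat A\T\hat A+\hat C\T\hat C=I$. In
particular, $E(w)\hat C\T=I$. The matrix $\sum_kE(w_k)^*\Pi_kE(w_k)$ is real and
has the same nonzero eigenvalues as $\Gamma(\Theta,X)$. Hence
\[
  \Lambda=I-c\sum_kE(w_k)^*\Pi_kE(w_k)>0 .
\]
\begin{tcolorbox}[breakable,colback=white]
Define
\begin{gather*}
  \Omega=(\hat C\Lambda^{-1}\hat C\T)^{-1},\qquad
  Y=\Lambda^{-1}\hat C\T\Omega,\qquad A_0=\hat A(I-Y\hat C),\\
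  \Psi(w)=I-w\hat C(I-wA_0)^{-1}\hat AY .
\end{gather*}
With $\delta_{w_k}$ the unit mass at $w_k$, let
\[
  d\mu=\Psi^*\Omega\Psi\,dm+c\sum_k\Pi_k\,\delta_{w_k},\qquad
  L_1(w)=\int_\TT\frac{w}{\xi-w}\,d\mu(\xi).
\]
\end{tcolorbox}
The density $\Psi^*\Omega\Psi$ is Georgiou's maximum entropy spectrum
\cite{georgiou}. The last part of the next proof uses the link between isometric
embeddings of model spaces and divisibility, due in the scalar case to
Aleksandrov \cite{aleksandrov}.

\begin{lemma}\label{lem-step1}
The matrix $L_1$ has the form \eqref{loop}, $W_{L_1}>0$ on $\TT$, and
$\Theta^{-1}L_1$ is analytic on $\D$.
\end{lemma}

\begin{proof}
If $\hat Cx=0$, then $\|\hat Ax\|=\|x\|$ and $E(w)x=wE(w)\hat Ax$. Hence
$x^*\Lambda x=(\hat Ax)^*\Lambda\hat Ax$. A general vector $x$ is the
$\Lambda$-orthogonal sum of $(I-Y\hat C)x\in\ker\hat C$ and $Y\hat Cx$. Since
$Y\T\Lambda Y=\Omega$, this gives
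\[
  \Lambda-A_0\T\Lambda A_0=\hat C\T\Omega\hat C .
\]
The pair $(\hat C,A_0)$ is observable, because it arises from $(\hat C,\hat A)$
by output injection. Thus $A_0$ is Schur stable. Furthermore,
\[
  \Psi(w)E(w)=\hat C(I-wA_0)^{-1},\qquad
  \det\Psi(w)=\frac{\det(I-w\hat A)}{\det(I-wA_0)} .
\]
So $W=\Psi^*\Omega\Psi$ is positive definite on $\TT$, and Parseval's identity
gives $\int E^*WE\,dm=\Lambda$. Consequently
\begin{equation}\label{isometry}
  \int_\TT E(\xi)^*\,d\mu(\xi)\,E(\xi)=I .
\end{equation}

Multiplying \eqref{isometry} by $\hat C$ on the left and $\hat C\T$ on the right
gives $\mu(\TT)=I$. Let $W_j$ be the Fourier coefficients of $W$, which are
real. Then $W_0=I-c\sum_k\Pi_k$, and $L_1$ has the form \eqref{loop} with
$L_0=\sum_{j\geq1}W_jw^j$. Hence $W_{L_1}=W>0$ on $\TT$.

Finally, multiply \eqref{isometry} by $E(w)$ on the left and $\hat C\T$ on the
right. This gives $\int\cK_\Theta(w,\xi)\,d\mu(\xi)=I$, that is,
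\[
  L_1(w)=\int_\TT\frac{d\mu(\xi)}{1-w\bar\xi}-I
  =\Theta(w)\int_\TT\frac{\Theta(\xi)^*\,d\mu(\xi)}{1-w\bar\xi}.\qedhere
\]
\end{proof}

\noindent\textbf{Step II: Correction on the unit circle}\medskip

Let $\mathcal Z\subset\TT$ be the finite set where some $g_i$ has a pole or a
zero. Let $M\geq1$ bound the orders of these zeros. For $a\in\mathcal Z$ put
$\Pi(a)=\Pi_k$ if $a=w_k$, and $\Pi(a)=0$ if $a$ is not a pole. The next lemma
shows that zeros on $\TT$ do not reduce the attainable value of $c$, even when
they coincide with poles. It uses Bishop's device of averaging powers of a peak
function; see \cite{gamelin}.

\begin{lemma}\label{lem-step2}
There is a loop $L$ of the form \eqref{loop} such that $W_L>0$ on $\TT$,
$\Theta^{-1}L$ is analytic on $\D$, and
\begin{equation}\label{jets}
  L(w)=\frac{cw}{a-w}\,\Pi(a)+O\bigl((w-a)^M\bigr)\qquad
  \text{at every }a\in\mathcal Z .
\end{equation}
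\end{lemma}

\begin{proof}
At $a\in\mathcal Z$, the matrix $L_1-\frac{cw}{a-w}\Pi(a)$ is analytic and
$\Theta$ is invertible. These data are symmetric under conjugation. By Hermite
interpolation there is a real polynomial matrix $H$ such that
$L_2=L_1+\Theta H$ satisfies \eqref{jets}. Letting $w\to a$ along $\TT$ in
\eqref{herglotz}, we find $W_{L_2}(a)=I-c\Pi(a)>0$. Choose an open neighborhood
$\cU$ of $\mathcal Z$ in $\TT$ on whose closure $W_{L_2}>0$.

We claim that for each $\varepsilon>0$ there is $\phi\in\cR$ such that
\begin{itemize}
\item $1-\phi$ vanishes to order at least $M$ on $\mathcal Z$;
\item $\phi(\TT)$ lies within $\varepsilon$ of the interval $[0,1]$;
\item $|\phi|<\varepsilon$ on $\TT\setminus\cU$.
\end{itemize}
Given the claim, put $L=L_1+\phi\Theta H$. It has the form \eqref{loop},
satisfies \eqref{jets}, and $\Theta^{-1}L$ is analytic on $\D$. Up to an error
$O(\varepsilon)$, the matrix $W_L$ is a convex combination of $W_{L_1}$ and
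$W_{L_2}$ on $\cU$, and equals $W_{L_1}$ elsewhere on $\TT$. So $W_L>0$ for
small $\varepsilon$.

To prove the claim, let $f=\sum_{a\in\mathcal Z}\frac{a+w}{a-w}$ and
$\chi=f/(1+f)$. Since $\re f\geq0$ on $\overline\D\setminus\mathcal Z$, we have
$\chi\in\cR$, with $\chi=1$ on $\mathcal Z$ and $|\chi|<1$ elsewhere on $\TT$.
Fix an integer $J$ and put $\cU_1=\cU$. For $j=1,\ldots,J$, choose $m_j$ such
that $|\chi^{m_j}|<1/J$ on $\TT\setminus\cU_j$, and put
\[
  \cU_{j+1}=\{\xi\in\cU_j:\ |\chi(\xi)^{m_j}-1|<1/J\}.
\]
At each point of $\TT$, all but at most one of the numbers $\chi^{m_j}$ lie
within $1/J$ of $0$ or of $1$. Their average $\phi_0$ therefore lies within
$2/J$ of $[0,1]$. It equals $1$ on $\mathcal Z$, and $|\phi_0|<1/J$ outside
$\cU$. For large $J$, the function $\phi=1-(1-\phi_0)^M$ has the three
properties.
\end{proof}

\noindent\textbf{Step III: Design of the protocol}\medskip

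Write $\det(I+sL)=1+\sum_{j=1}^re_js^j$, so that $e_j$ is the sum of the
principal $j\times j$ minors of $L$.
\begin{tcolorbox}[breakable,colback=white]
Put $k_j=e_j/(g_1\cdots g_j)$. The protocol \eqref{protocol} is a minimal
realization of
\begin{equation}\label{design}
  K=V^\dagger K_0U^\dagger,\qquad
  K_0=\begin{pmatrix}
    k_1&-k_2&\cdots&(-1)^{r-1}k_r\\
    1&0&\cdots&0\\
    &\ddots&\ddots&\vdots\\
    0&&1&0
  \end{pmatrix}.
\end{equation}
\end{tcolorbox}

\begin{lemma}\label{lem-step3}
For the protocol \eqref{design}, $A_c$ is Schur stable and
$\det(I+sGK)=\det(I+sL)$ for all $s$.
\end{lemma}

\begin{proof}
We show that $k_j\in\cR$. Since $\Theta^{-1}L$ is analytic on $\D$, the
Cauchy--Binet formula shows that $e_j$ is divisible by $b_1\cdots b_j$. So $k_j$
has no pole in $\D$. It has none on $\TT\setminus\mathcal Z$ either.

Let $a\in\mathcal Z$ and $\nu=\rank\Pi(a)$, and use a basis that diagonalizes
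$\Pi(a)$. By \eqref{jets}, $\nu$ rows of $L$ have at most a simple pole at $a$,
and the other rows vanish to order at least $M$. Hence
\[
  \ord_ae_j\geq-\min\{j,\nu\}+M\max\{j-\nu,0\}\geq\ord_a(g_1\cdots g_j).
\]
Thus $K$ has entries in $\cR$, and $A_c$ is Schur stable.

The only principal minors of $G_0K_0$ that can be nonzero are the leading ones,
and these equal $g_1\cdots g_jk_j=e_j$. Since $GK=UG_0K_0U^\dagger$, the
determinant identity follows.
\end{proof}

\begin{lemma}\label{lem-closed}
Let $L$ have the form \eqref{loop} with $W_L\geq0$ on $\TT$. Let $K$ be a
protocol with $A_c$ Schur stable and $\det(I+sGK)=\det(I+sL)$ for all $s$. Then
$K$ is scale-free and $\alpha(K)=c$.
\end{lemma}

\begin{proof}
Since $W_L$ is harmonic, $W_L\geq0$ on $\overline\D$. By \eqref{herglotz},
$I+L+L^*\geq0$ on $\overline\D\setminus\{w_1,\ldots,w_q\}$. Let $\lambda\in\D$
and $s=1-\lambda$. Then $\re(1/s)>1/2$, so $s^{-1}I+L$ has positive definite
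Hermitian part on this set. Thus \eqref{charpoly} has no zero there.

Near $w_k$ put $x=w_k/w-1$. Then $L=c\Pi_k/x+F$ with $F$ analytic. Choose an
orthonormal basis in which $\Pi_k=\diag(I_{\nu_k},0)$. Up to a nonvanishing
factor, \eqref{charpoly} equals
\begin{equation}\label{localdet}
  x^{\nu_k}\det(I+sL)=\det\begin{pmatrix}
    (x+sc)I+sxF_{11}&sxF_{12}\\ sF_{21}&I+sF_{22}\end{pmatrix}.
\end{equation}
At $x=0$ this is $(sc)^{\nu_k}\det(I+sF_{22}(w_k))$. It is nonzero, because
$I+F_{22}+F_{22}^*\geq0$ at $w_k$ by continuity. Hence $K$ is scale-free.

For small $s$ and $x$, the Schur complement of $I+sF_{22}$ in \eqref{localdet}
is $(x+sc)I+O(|sx|)$. It can be singular only if $x=-sc+O(|s|^2)$. So the
eigenvalues $1/w$ of $\cA(1-s)$ near $1/w_k$ are $(1-sc+O(|s|^2))/w_k$. All
other eigenvalues tend to points of $\D$ as $s\to0$. Therefore $\alpha(K)=c$.
\end{proof}

We can now state the second main result.

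\begin{theorem}\label{th-suf}
Consider a MAS \eqref{agent} satisfying Assumption~\ref{ass}.
Problem~\ref{prob} is solvable for every $\kappa>\kappa^*$. More specifically,
if $1/\kappa<c<1/\kappa^*$ and $K$ is given by \eqref{design}, then $\theta K$
is a solution for some $\theta\in(0,1)$. Moreover,
\begin{equation}\label{tuned}
  \inf_K\varrho_K(\gamma)=1-\frac{1-\gamma}{\kappa^*}+o(1-\gamma)
  \qquad\text{as }\gamma\uparrow1 .
\end{equation}
This holds both for the infimum over scale-free protocols and for the infimum
over all protocols \eqref{protocol}.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem-step1}--\ref{lem-closed}, the protocol \eqref{design} is
scale-free with $\alpha(K)=c>1/\kappa$. Lemma~\ref{lem-local} gives $\theta$.
Thus, for each $\kappa>\kappa^*$, both infima are at most $\gamma^{1/\kappa}$
when $\gamma$ is close to $1$. By Lemma~\ref{lem-lower}, for each
$\kappa<\kappa^*$ both are at least $\gamma^{1/\kappa}$ when $\gamma$ is close
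to $1$. This proves \eqref{tuned}.
\end{proof}

\begin{remark}
We make no claim about solvability at $\kappa=\kappa^*$, or about the size of
transients. The constant has no direct counterpart in the continuous-time
setting of \cite{lss}. There the Laplacian is not normalized, and a scale-free
protocol stays scale-free when multiplied by any positive gain.
\end{remark}

\section{Evaluation of the slowdown}

\subsection{Agents with a single channel}

\begin{theorem}\label{th-single}
Let Assumption~\ref{ass} hold with $r=1$, as is the case when $m=1$ or $p=1$.
Put $b=b_1$. Then $\kappa^*$ is the largest eigenvalue of the matrix with
entries
\[
  \frac{1-b(w_j)\overline{b(w_k)}}{1-w_j\bar w_k}\quad(j\neq k),\qquad
  |b'(w_k)|\quad(j=k).
\]
If $b=w^d$, then $\kappa^*$ is the largest eigenvalue of the Toeplitz matrix
$[\sum_kw_k^{\,l-j}]_{j,l=1}^d$. In particular, $\kappa^*=n_0$ for $d=1$, and
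$\kappa^*=n_0+|\sum_kw_k|$ for $d=2$.
\end{theorem}

\begin{proof}
Here $\Theta=\pm b$ and the $X_k$ are scalars of modulus one. So $\Gamma$ is
unitarily similar to $[\cK_b(w_j,w_k)]$, which is the stated matrix. If $b=w^d$,
it equals $FF^*$, where $F_{kl}=w_k^{\,l-1}$ for $l=1,\ldots,d$. The Toeplitz
matrix is $F^*F$.
\end{proof}

\subsection{Full-state coupling}

The next two results involve the least norm of a weighted sum of projections of
given ranks. We use the solution of Horn's problem by Klyachko and by Knutson
and Tao, as presented in \cite{fulton}. The triples of ordered spectra of
Hermitian matrices $H_1$, $H_2$, $H_1+H_2$ form a polyhedral cone, described by
the trace identity and Horn's inequalities. Real symmetric matrices give the
same cone. Applying this to successive partial sums shows that the least norm is
the value of a linear program, and that it is attained by real projections.

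We also use principal vectors. Two real projections $P,P'$ of the same rank
$\rho$ satisfy
\begin{equation}\label{principal}
  P+P'=\sum_{j=1}^\rho\bigl(p_jp_j\T+q_jq_j\T\bigr),
\end{equation}
where $p_j,q_j$ are real unit vectors and the spaces
$\operatorname{span}\{p_j,q_j\}$ are mutually orthogonal.

\begin{theorem}\label{th-full}
Let Assumption~\ref{ass} hold, and suppose that $C(I-wA)^{-1}B$ has constant
rank on $\D$. This holds when $C=I$, with $r=\rank B$. Then
\[
  \kappa^*=\min\Bigl\{\Bigl\|\sum_{k=1}^qP_k\Bigr\|:\
  P_k\text{ is a projection on }\C^r\text{ of rank }\nu_k\Bigr\}.
\]
If all $\nu_k=1$, then $\kappa^*=\max\{1,n_0/r\}$.
\end{theorem}

\begin{proof}
All $b_i$ equal $w$. So an admissible $\Theta$ is $w$ times an orthogonal
matrix, and $\|\Gamma\|=\|X^*X\|=\|\sum_kX_kX_k^*\|$. Hence $\kappa^*$ is at
least the stated minimum.

Conversely, take real minimizers $P_k$. For real $w_k$, choose a real $X_k$ with
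$X_kX_k\T=P_k$. For a conjugate pair, apply \eqref{principal} to its two
projections, and let $X_k$ have the columns $(p_j+\ii q_j)/\sqrt2$. These are
orthonormal, and $X_kX_k^*+\overline{X_kX_k^*}=P+P'$. So the minimum is attained
by an admissible $X$.

If all $\nu_k=1$, use orthonormal vectors when $n_0\leq r$. When $n_0>r$, use
the normalized columns of the first $r$ rows of the $n_0\times n_0$ Fourier
matrix. Their projections sum to $(n_0/r)I$.
\end{proof}

For this class, $\kappa^*=n_0/r$ exactly when there is a tight fusion frame with
ranks $\nu_1,\ldots,\nu_q$ in dimension $r$. Such rank sequences are
characterized in \cite{blr}.

\subsection{Integrators with delays and non-minimum phase zeros}

When the only pole on $\TT$ is $1$, the same kind of problem appears with the
zeros in the role of the poles.

\begin{theorem}\label{th-int}
Let Assumption~\ref{ass} hold, and suppose that the only eigenvalue of $A$ on
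$\TT$ is $1$, with multiplicity $\nu$. For $a\in\D$ and $l\geq1$ let
$\rho_{a,l}=\#\{i\leq\nu:\ \ord_ab_i\geq l\}$. Then
\[
  \kappa^*=\min\Bigl\{\Bigl\|\sum_{a,l}\tau_aP_{a,l}\Bigr\|:\
  P_{a,l}\text{ is a projection on }\C^\nu\text{ of rank }\rho_{a,l}\Bigr\}.
\]
\end{theorem}

\begin{proof}
Multiplying $\Theta$ on the right by $\Theta(1)\T$, we may assume $\Theta(1)=I$.
Then $\Gamma=X^*\Theta'(1)X$. For a projection $Q$, let
$\Phi_{a,Q}=I-Q+\beta_aQ$ be the Blaschke--Potapov factor. At $w=1$ it equals
$I$ and has derivative $\tau_aQ$.

\emph{Lower bound.} Let $(\Theta,X)$ be admissible, and let $Q$ project onto
$\ker\Theta(a)^*$. Then $\Phi_{a,Q}^{-1}\Theta$ is inner. Its positive local
Smith exponents at $a$ are each lowered by one, and those at other points are
unchanged. Repeating this step factors $\Theta$ completely and gives
\[
  \Theta'(1)=\sum_{a,l}\tau_aQ_{a,l}.
\]
For each $a$, the ranks of the $Q_{a,l}$ form the partition conjugate to the
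local Smith exponents of $\Theta$ at $a$.

By admissibility, these exponents are majorized by $(\ord_ab_i)_{i\leq r}$.
Conjugation reverses majorization. So the ranks majorize the numbers
$\tilde\rho_{a,l}=\#\{i\leq r:\ord_ab_i\geq l\}$, and can be turned into them by
moving units from larger to smaller parts. As in \cite{blr}, such a move can be
made without changing the sum. Indeed, if $\rank Q>\rank Q'$, take a unit vector
$v$ in the range of $Q$ with $Q'v=0$, and pass to $Q-vv^*$ and $Q'+vv^*$.

We may thus assume $\rank Q_{a,l}=\tilde\rho_{a,l}$. The range of $Q_{a,l}$
meets that of $X$ in dimension at least
$\max\{\tilde\rho_{a,l}-(r-\nu),0\}=\rho_{a,l}$. Hence
$X^*Q_{a,l}X\geq P_{a,l}$ for some projection $P_{a,l}$ of rank $\rho_{a,l}$,
and $\Gamma\geq\sum\tau_aP_{a,l}$.

\emph{Upper bound.} Take real minimizers $P_{a,l}$. For real $a$ we use the
factor $\Phi_{a,P_{a,l}}$. For a non-real pair $a,\bar a$ and
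$\rho=\rho_{a,l}$, we need a real inner factor $\Phi$ with
\[
  \Phi(1)=I,\qquad \Phi'(1)=\tau_a(P_{a,l}+P_{\bar a,l}),\qquad
  \det\Phi=(\beta_a\beta_{\bar a})^\rho,
\]
whose rank drops by $\rho$ at $a$ and at $\bar a$. By \eqref{principal} it
suffices to treat one space $\operatorname{span}\{p_j,q_j\}$. If it is a line,
use $\beta_a\beta_{\bar a}$.

If it is a plane, let $v\in\C^2$ be a unit vector. Put $Q=vv^*$, let $Q'$
project onto $\Phi_{a,Q}(\bar a)^*\bar v$, and put
$\Phi=\Phi_{a,Q}\Phi_{\bar a,Q'}$. This is the only inner matrix with
$\det\Phi=\beta_a\beta_{\bar a}$, $\Phi(1)=I$, $v^*\Phi(a)=0$ and
$\bar v^*\Phi(\bar a)=0$, since the quotient of two such matrices is inner with
constant determinant. The conditions are symmetric under conjugation, so $\Phi$
is real. The matrix $\Phi'(1)$ has trace $2\tau_a$. Its eigenvalues are
$(2\tau_a,0)$ for real $v$, and $(\tau_a,\tau_a)$ for $v=(1,\ii)\T/\sqrt2$. By
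continuity and an orthogonal change of basis, we obtain
$\Phi'(1)=\tau_a(p_jp_j\T+q_jq_j\T)$.

Let $\Theta_\nu$ be the product of all these $\nu\times\nu$ factors. The
$j\times j$ minors of the factor belonging to $(a,l)$ vanish at $a$ to order at
least
\[
  \max\{j-\nu+\rho_{a,l},0\}=\#\{i\leq j:\ord_ab_i\geq l\}.
\]
Summing over $l$ and using the Cauchy--Binet formula, we see that the
$j\times j$ minors of $\Theta_\nu$ are divisible by $b_1\cdots b_j$. Hence
$\Theta=\diag(\Theta_\nu,b_{\nu+1},\ldots,b_r)$ and $X=(I_\nu\ 0)\T$ form an
admissible pair, and $\Gamma=\sum\tau_aP_{a,l}$.
\end{proof}

\subsection{Comparison with collaborative protocols}

A collaborative protocol of width $m_c$ also transmits
$\eta_i=M_cx_{i,c}\in\R^{m_c}$ and uses $\sum_jd_{ij}(\eta_i-\eta_j)$ as an
additional input, as in \cite{collab}. We measure its convergence factor as in
Definition~\ref{def-sf}, with the protocol states included.

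Such a protocol is a non-collaborative protocol for the agent augmented by a
register $\eta_i(t+1)=v_i(t)$, where $v_i(t)=M_cx_{i,c}(t+1)$. This only adds
closed-loop eigenvalues at zero. Conversely, any protocol for the augmented
agent becomes a collaborative one when the register is counted as a protocol
state. Theorems~\ref{th-nec} and~\ref{th-suf} therefore apply, with $G$ replaced
by $\diag(G,wI_{m_c})$. Call the resulting constant $\kappa^*(m_c)$. It is always
at least $1$.

\begin{theorem}\label{th-collab}
Let Assumption~\ref{ass} hold, and let
$r_0=\min_{w\in\D}\rank C(I-wA)^{-1}B$. Then $\kappa^*(m_c)=1$ if and only if
$m_c\geq n_0-r_0$. In particular, $\kappa^*=1$ if and only if $r_0\geq n_0$.
\end{theorem}

\begin{proof}
Augmentation leaves $n_0$ unchanged and adds $m_c$ to $r_0$, so it suffices to
treat $m_c=0$. By \eqref{smith}, $r_0$ is the number of indices with $b_i=w$.

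Suppose $r_0\geq n_0$. Take $\Theta=\diag(b_1,\ldots,b_r)$, and let $X$ have
orthonormal columns supported on the first $n_0$ coordinates. For real poles we
use coordinate vectors. For conjugate poles we use $(1,\pm\ii)\T/\sqrt2$ on
pairs of coordinates. Then $\Gamma=I$.

Conversely, suppose $\|\Gamma(\Theta,X)\|=1$ for an admissible pair. By
\eqref{split}, we have $X^*X=I$ and $X_k^*\cK_{\Theta_1}(w_k,w_k)X_k=0$ for all
$k$. Since the kernel is positive, $\cK_{\Theta_1}(w,w_k)X_k=0$ on $\D$. That
is,
\[
  X_k=\Theta_1(w)\Theta_1(w_k)^*X_k\qquad\text{for all }w\in\D .
\]
Hence $\rank\Theta_1(w)\geq n_0$ on $\D$. The minors of $\Theta_1$ of order
$n_0$ are divisible by $\prod_{i\leq n_0}(b_i/w)$, so this product has no zeros.
Thus $r_0\geq n_0$.
\end{proof}

\section{Examples}

\textbf{Case I: The discrete-time example of \cite{lss}.} The agent is
\[
  A=\begin{pmatrix}0&1&1\\-1&0&1\\0&0&1\end{pmatrix},\qquad
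  B=\begin{pmatrix}0\\0\\1\end{pmatrix},\qquad
  C=\begin{pmatrix}1&0&0\end{pmatrix},
\]
with transfer function
\[
  G(w)=\frac{w^2(1+w)}{(1-w)(1+w^2)} .
\]
Here $b=w^2$ and the poles are $1$ and $\pm\ii$. Theorem~\ref{th-single} gives
$\kappa^*=4$. Since $CB=0$, Theorem~\ref{th-collab} shows that exactly three
exchanged scalars are needed to reduce the constant to $1$.

The third-order protocol in \cite{lss} consists of an observer and the feedback
gain $-\delta B\T PA$, with $\delta=0.1$ and
$x\T Px=(x_1-x_3)^2+x_2^2+x_3^2$. Let $z$ be an eigenvalue of $A$ with
eigenvector $x$. To first order in $1-\lambda$, that protocol moves $z$ to
\[
  z\Bigl(1-(1-\lambda)\,\delta\,\frac{|B\T Px|^2}{x^*Px}\Bigr).
\]
The fraction equals $1$ for $z=1$ and $1/2$ for $z=\pm\ii$. Hence
$1/\alpha(K)=20$.

Now consider the second-order protocol
\[
  u_i(t)=\tfrac19\bigl(\zeta_i(t)-4\zeta_i(t-1)+\zeta_i(t-2)\bigr).
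\]
Its loop $L=GK$ has the form \eqref{loop} with $c=2/9$ and $L_0=(w^2-2w)/9$, and
\[
  W_L(e^{\ii\omega})=\tfrac19(1-2\cos\omega)^2\geq0 .
\]
By Lemma~\ref{lem-closed} it is scale-free with $1/\alpha(K)=4.5$. On long
undirected paths it is thus more than four times as fast as the protocol in
\cite{lss}. By Theorem~\ref{th-nec}, no scale-free protocol \eqref{protocol}
brings this figure below $4$.

\medskip\noindent
\textbf{Case II: Two decoupled integrators.} Let $G=\diag(w,w^3)/(1-w)$. By
Theorem~\ref{th-single}, a protocol that treats the two channels separately has
slowdown at least $3$. Theorem~\ref{th-int} gives
\[
  \kappa^*=\min\|I+P+P'\|=2,
\]
where $P$ and $P'$ are rank one projections on $\C^2$. So every near-optimal
protocol couples the two channels, although the agent does not. For
$G=\diag(w,w^2)/(1-w)$ we get $\kappa^*=\|I+P\|=2$ again. In particular,
$\kappa^*$ is not always the mean of the delays.

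\section{Conclusion}

For discrete-time agents satisfying Assumption~\ref{ass}, we have shown that the
infimal slowdown of scale-free non-collaborative linear time-invariant protocols
is the constant $\kappa^*$ in \eqref{kappa}, and we have given a design that
approaches it. To first order in $1-\gamma$, knowledge of $\gamma$ does not
improve the worst-case rate. The exchange of $\max\{n_0-r_0,0\}$ scalars, and no
fewer, reduces the constant to $1$. We have not determined the optimal
scale-free convergence factor at a fixed $\gamma$, for which \eqref{limit1} is a
lower bound.

\end{document}
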